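# A SHORT PROOF OF AN ORACLE INEQUALITY FOR WEAKLY DEPENDENT TIME SERIES FORECASTING

Claude

*Autonomous unpublished manuscript*

**Abstract.** To forecast a bounded weakly dependent time series, Alquier and Wintenberger draw a predictor from a Gibbs measure whose model and temperature are chosen from the data. We give a short, self-contained proof of their oracle inequality. It uses neither the Kullback divergence nor a variational formula, and one argument covers both estimators and every size of the penalty. The statement printed in their preprint is false, and we show by counterexamples that it must be corrected in four places. We prove the corrected statement under the original hypotheses, with the original remainder and its numerical constants.

*Key words and phrases.* Time series prediction, oracle inequality, Gibbs measure, model selection, weak dependence.

## 1. INTRODUCTION

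A forecaster has to decide how many past values to use and which family of functions to apply to them. An oracle inequality guarantees that a choice made from the data is almost as good as the best one. For mixing time series, such results go back to Modha and Masry [11] and to Baraud, Comte and Viennet [5].

Alquier and Wintenberger [2] proposed two procedures that require no knowledge of the dependence. Their main result, Theorem 3.2 of [2], bounds the risk by that of the best model plus a remainder of order $\sqrt{d/n}\,\ln(dn)$, where $d$ measures the size of that model. Their proof combines an inequality of Rio [12] with the PAC-Bayesian method of McAllester [10] and Catoni [7]. The same method underlies the journal version [3], which studies a modified estimator, and the extension to other losses in [1].

Here we work directly with the minimum $S$ of the selection criterion. Up to a known factor, the normalizing constant of the selected Gibbs measure is an exponential of $S$, so Fubini's theorem bounds the risk in terms of $S$. The Cauchy–Schwarz inequality then bounds the selected inverse temperature from below and $S$ from above. A penalty that is too small, which is the delicate case in [2], needs no separate argument: we only use that $r\ge r/c$ when $r\ge0$ and $c\ge1$. We also prove the required form of Rio's inequality, so nothing beyond textbook inequalities is quoted.

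Theorem 3.2 of [2] cannot be proved exactly as printed, because it is false. Corrections are needed in the dependence constant, in the bound for small $\varepsilon$, in the leading factor for small penalties, and in the definition of the second estimator. Subsection 3.3.1 lists them. For the first estimator, with a penalty at least as large as the corrected constant and $\varepsilon\ge 2e/\sqrt n$, we recover the printed inequality itself.

Section 2 sets up the notation and Section 3 states and discusses the results. Section 4 gives the counterexamples. All proofs are in Section 5, and the main theorem needs only Subsections 5.1, 5.2 and 5.4.

## 2. PRELIMINARIES

We observe $X_1,\dots,X_n$ from a stationary process $(X_t)_{t\in\mathbb Z}$ with values in a separable Hilbert space $\mathcal X$. For a measure $\nu$ we write $\nu[h]=\int h\,d\nu$, and $\nu\{h\}$ is the probability measure with density $e^h/\nu[e^h]$ with respect to $\nu$. Probabilities and expectations refer jointly to the sample and to the random draws.

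### 2.1. The predictive models

The models $\Theta_m$ are indexed by a finite set $M$ of pairs $m=(p,\ell)$ with $0\le p\le n/2$, and $\Theta$ is their disjoint union. Each $\theta\in\Theta_m$ defines a predictor $f_\theta:\mathcal X^p\to\mathcal X$, jointly measurable in $\theta$ and its argument, such that

$$\|f_\theta(x)-f_\theta(y)\|\le\sum_{j=1}^p a_j(\theta)\|x_j-y_j\|,\qquad \sum_{j=1}^pa_j(\theta)\le L.\tag{2.1}$$

Model $m$ carries a prior probability $\pi_m$ and a weight $w_m>0$, with $\sum_m w_m\le1$. Models of weight zero are never chosen and can be discarded.

### 2.2. The risk

For $\theta\in\Theta_m$, the empirical risk and the risk are

$$r_n(\theta)=\frac1{n-p}\sum_{t=p+1}^n\|X_t-f_\theta(X_{t-1},\dots,X_{t-p})\|,\qquad R(\theta)=\mathbb E\,r_n(\theta).$$

Let $\bar\theta_m$ minimize $R$ on $\Theta_m$. We also put

$$v(\theta)=v_m=\frac1{n(1-p/n)^2}\le\frac4n .$$

### 2.3. The estimators

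Fix $K_n\ge1$, and let $\mathcal G$ be the set of powers of $2$ in $[8,n^2]$. For $m\in M$ and $\lambda\in\mathcal G$, the criterion is

$$\hat R(m,\lambda)=-\frac1\lambda\ln\pi_m[e^{-\lambda r_n}]+\frac1\lambda\ln\frac{|\mathcal G|}{w_m}+\lambda K_n^2v_m.\tag{2.2}$$

Each procedure chooses a pair $(m,\lambda)$ and returns a draw from $\pi_m\{-\lambda r_n\}$. Ties are broken by a fixed rule.

The *selection estimator* $\hat\theta$ uses the pair that minimizes (2.2), exactly as in [2].

For the *randomized estimator* $\tilde\theta$, draw independently for each $\lambda$ a model $\tilde m^\lambda$ with probabilities

$$w_m^\lambda=\frac{e^{-\lambda\hat R(m,\lambda)}}{\sum_{m'}e^{-\lambda\hat R(m',\lambda)}}.\tag{2.3}$$

Then use the pair $(\tilde m^\lambda,\lambda)$ that minimizes

$$\hat R(\tilde m^\lambda,\lambda)+\frac1\lambda\ln w^\lambda_{\tilde m^\lambda}=-\frac1\lambda\ln\sum_{m}e^{-\lambda\hat R(m,\lambda)}.\tag{2.4}$$

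This is the corrected form of the second procedure of [2].

### 2.4. Assumptions on the observations

Products of copies of $\mathcal X$ carry the norm $\sum_i\|x_i\|$. Assumption **(WDP)** is that $\|X_0\|\le\|X\|_\infty<\infty$ almost surely. The dependence is then measured by the finite number

$$\theta_{\infty,n}(1)=\sup\big\|\mathbb E[g(X_{j_1},\dots,X_{j_q})\mid X_t,\ t\le0]-\mathbb E\,g(X_{j_1},\dots,X_{j_q})\big\|_\infty .$$

The supremum runs over $q\le n$, over $0<j_1<\dots<j_q$, and over real $1$-Lipschitz functions $g$. We set

$$k_n=\frac{(1+L)\big(\|X\|_\infty+\theta_{\infty,n}(1)\big)}{\sqrt2}.\tag{2.5}$$

## 3. MAIN RESULTS

As in [2, 3], the size of model $m$ is measured by a number $d_m\ge1$ such that

$$-\ln\pi_m\big[e^{-\gamma(R-R(\bar\theta_m))}\big]\le d_m\ln\gamma\qquad\text{for all }\gamma>e.\tag{3.1}$$

The remainder is that of [2]:

$$\Delta_m(\varepsilon)=K_n\left[\frac{2+(k_n/K_n)^2}{1-p/n}\sqrt{\frac{d_m}n}\,\ln(d_mn)+\frac{4\ln\frac{3\ln n}{\varepsilon w_m}}{\sqrt{d_mn}\,\ln(d_mn)}\right].$$

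Reading the last denominator as $\sqrt{d_mn\ln(d_mn)}$ only enlarges the bound. Our theorems and counterexamples hold under both readings.

### 3.1. Oracle inequality with large probability

**Theorem 3.1.** *Assume (WDP), (3.1) and $n\ln^2n\ge(8eK_n)^2$. Let $\vartheta$ be $\hat\theta$ or $\tilde\theta$, and let $0<\varepsilon<1$. With probability at least $1-\varepsilon$,*

$$R(\vartheta)\le\Big(1\vee\frac{k_n}{K_n}\Big)\inf_{d_m\le nK_n}\left\{R(\bar\theta_m)+\Delta_m(\varepsilon)+\frac{2K_n}{\sqrt n}\ln\frac{2e}{\varepsilon\sqrt n}\right\}.\tag{3.2}$$

*The last term can be dropped when $\varepsilon\ge2e/\sqrt n$. With $4e$ in place of $2e$, the bound holds for both estimators simultaneously.*

We prove this in Subsection 5.2.

### 3.2. Oracle inequality in expectation

**Theorem 3.2.** *Under the same assumptions,*

$$\mathbb E\,R(\vartheta)\le\Big(1\vee\frac{k_n}{K_n}\Big)\inf_{d_m\le nK_n}\big\{R(\bar\theta_m)+\Delta_m(1)\big\}.$$

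This by-product, proved in Subsection 5.3, corresponds to the bounded case of [2, Theorem 3.3] and has a smaller remainder. We do not treat the unbounded case of that second theorem.

### 3.3. Comments on the main results

**3.3.1. Comparison with the printed statement.** Theorem 3.1 differs from [2, Theorem 3.2] in four places.

1. *The constant $k_n$.* In [2] it is $(\|X\|_\infty+2\theta_{\infty,n}(1))/(1+L)$. Proposition 4.2 rules out this value. The factor $1+L$ belongs in the numerator, and (2.5) is the constant later used in [1].

2. *Small $\varepsilon$.* A term $2K_n\ln(1/\varepsilon)/\sqrt n$ is present in (5.13) and (5.15) of [2], and is lost in the last line of that proof. A term of this form is restored in [3]. The last term of (3.2) is smaller than the lost one, and Proposition 4.1(a) shows that it cannot be omitted.

3. *The leading factor.* In [2] it is $1\vee\frac{2k_n^2}{k_n^2+K_n^2}$. Both factors equal $1$ when $K_n\ge k_n$. For $K_n<k_n$, the display before (5.14) in [2] identifies a criterion with penalty $k_n^2+K_n^2$ with one whose penalty is $K_n^2$. Proposition 4.2 shows that no bounded factor is valid and that linear growth in $k_n/K_n$ is necessary.

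4. *The second estimator.* In [2] the exponents in (2.3) lack the factor $\lambda$, and the left side of (2.4) lacks its second term, although that term appears in their inequality (5.6). Proposition 4.1(b) and (c) show that either omission makes the theorem false.

**3.3.2. Comparison with other proofs.** The proof in [2] applies the duality formula for the Kullback divergence first to parameters and then to models. It derives two PAC-Bayesian inequalities, differentiates the criterion in $\lambda$, and separates the cases $k_n\le K_n$ and $k_n>K_n$. Subsection 5.2 replaces this with three short computations.

Theorem 7 of [1] concerns a posterior mean, with temperatures computed from a known dependence constant. It therefore does not face an unknown $k_n$ or the selection of $\lambda$ within a model. Banerjee and Alquier [4] do select $\lambda$ on a grid, for regenerative processes, and again use a PAC-Bayesian bound.

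Several of our ingredients are known.

- The cancellation in Step 1 is the single-draw argument of Catoni [7], Blanchard and Fleuret [6], and Rivasplata *et al.* [13]. It also underlies (5.5) of [2]. The closest presentation is that of Maurer [9, Theorem 3.1], for one model and one temperature.
- Step 2 is a discrete form of a monotonicity idea in [2].
- Direct lower bounds on the normalizing constant, as in Step 3, are standard in the study of posterior concentration; see Syring and Martin [14].
- The value $\lambda^*$ in Step 4 comes from [2], and Lemma 5.1 is due to Rio [12].

What we add is the rescaling that removes the case distinction, the partition that treats both estimators at once, the resulting direct proof, and the counterexamples.

## 4. EXAMPLES

In these examples $K_n=1$, every model has $p=1$, and the observations are independent.

### 4.1. Constant predictors

Take $X_t\equiv0$, so that $k_n=0$ under either definition.

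**Proposition 4.1.** *Consider any one of the following estimators:*

*(a) $\hat\theta$;*

*(b) the variant of $\tilde\theta$ with weights proportional to $e^{-\hat R(m,\lambda)}$ and any rule for choosing $\lambda$;*

*(c) the variant of $\tilde\theta$ with weights (2.3) in which $\lambda$ minimizes $\hat R(\tilde m^\lambda,\lambda)$.*

*There are models and levels $\varepsilon_n$ for which its risk is at least $1$ with probability greater than $\varepsilon_n$, while the bound of [2, Theorem 3.2] tends to $0$. In cases (b) and (c), the right side of (3.2) also tends to $0$.*

### 4.2. Overfitting predictors

**Proposition 4.2.** *Fix $A\ge1$. For all large $n$ there are independent observations of norm $1$ and two models, with $L=A$, $d_m=1$ and $w_m=1/2$, such that the first model has risk $\sqrt{26}$ while $R(\hat\theta)>A/2$ almost surely.*

For fixed $A$ and $\varepsilon$, all remainders tend to $0$. A valid leading factor must therefore be at least $A/(2\sqrt{26})$, while $k_n/K_n=(1+A)/\sqrt2$. For $A=30$ this excludes the printed factor, which never exceeds $2$. It also excludes the printed constant $k_n=1/(1+A)$, for which both leading factors equal $1$.

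## 5. PROOFS

### 5.1. A useful lemma

The dependence enters only through the following bound, proved in Subsection 5.4. The theorems hold with any constant $k_n$ for which it is true.

**Lemma 5.1.** *Under (WDP), for all $\theta\in\Theta$ and $s\in\mathbb R$,*

$$\mathbb E\,e^{s(r_n(\theta)-R(\theta))}\le e^{s^2k_n^2v(\theta)}.$$

### 5.2. Proof of Theorem 3.1

Write $K=K_n$, $k=k_n$ and $c=1\vee(k/K)$. The condition on $n$ forces $n\ge32$, so $e^2<8\le|\mathcal G|\le3\ln n$.

For nonempty $J\subset M$, put

$$\nu_J=\sum_{m\in J}w_m\pi_m,\qquad H_\lambda=r_n+\lambda K^2v,\qquad \hat R(J,\lambda)=-\frac1\lambda\ln\frac{\nu_J[e^{-\lambda H_\lambda}]}{|\mathcal G|}.$$

Then $\nu_J$ has mass at most $1$, and $e^{-\lambda\hat R(J,\lambda)}=\sum_{m\in J}e^{-\lambda\hat R(m,\lambda)}$.

Fix a partition of $M$. Let $(\hat J,\hat\lambda)$ minimize $\hat R(J,\lambda)$ over its blocks $J$ and over $\lambda\in\mathcal G$. Call the minimum $S$, and draw $\vartheta$ from $\nu_{\hat J}\{-\hat\lambda H_{\hat\lambda}\}$. The partition into singletons gives $\hat\theta$. The partition with one block gives $\tilde\theta$, by (2.3) and (2.4). In both cases $S\le\hat R(m,\lambda)$ for all $m$ and $\lambda$.

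**Step 1: the risk in terms of $S$.** Let $U=\hat\lambda\,(R(\vartheta)/c-S)$. Given the sample, $\vartheta$ has density $|\mathcal G|^{-1}e^{\hat\lambda(S-H_{\hat\lambda})}$ with respect to $\nu_{\hat J}$. Hence $S$ cancels:

$$\mathbb E\,e^U=\frac1{|\mathcal G|}\,\mathbb E\,\nu_{\hat J}\big[e^{\hat\lambda(R/c-H_{\hat\lambda})}\big]\le\frac1{|\mathcal G|}\sum_{\lambda\in\mathcal G}\nu_M\big[\mathbb E\,e^{\lambda(R/c-H_\lambda)}\big]\le1.\tag{5.1}$$

The last inequality holds because $r_n\ge r_n/c$ and $k/c\le K$. Indeed, at every $\theta$, Lemma 5.1 gives

$$\mathbb E\,e^{\lambda(R/c-r_n)}\le\mathbb E\,e^{(\lambda/c)(R-r_n)}\le e^{\lambda^2K^2v}.$$

**Step 2: a lower bound on $\hat\lambda$.** By Cauchy–Schwarz, $\nu_J[e^{-2\lambda H_\lambda}]\ge\nu_J[e^{-\lambda H_\lambda}]^2$. Since $H_{2\lambda}\le H_\lambda+4\lambda K^2/n$, this gives

$$\hat R(J,2\lambda)-\hat R(J,\lambda)\le\frac{4\lambda K^2}n-\frac{\ln|\mathcal G|}{2\lambda}\le\frac{4\lambda K^2}n-\frac1\lambda .$$

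If $\lambda\in\mathcal G$ and $\lambda<\sqrt n/(2K)$, then $2\lambda\in\mathcal G$ and the right side is negative. Therefore $\hat\lambda\ge\sqrt n/(2K)$.

**Step 3: an upper bound on $S$.** Fix a nonrandom pair $(m,\lambda)\in M\times\mathcal G$ and write $d=d_m$. Put

$$\rho=\pi_m\{-\lambda R\},\qquad V=\ln\rho\big[e^{\lambda(r_n-R)}\big]-\lambda^2k^2v_m .$$

The measure $\rho$ is not random, so Lemma 5.1 gives $\mathbb E\,e^V\le1$. By Cauchy–Schwarz and (3.1),

$$\pi_m[e^{-\lambda r_n}]=\pi_m[e^{-\lambda R}]\;\rho\big[e^{-\lambda(r_n-R)}\big]\ge\frac{\lambda^{-d}e^{-\lambda R(\bar\theta_m)}}{\rho[e^{\lambda(r_n-R)}]}.$$

Insert this in $S\le\hat R(m,\lambda)$. Using $R(\vartheta)/c=S+U/\hat\lambda$ and Step 2, and writing $U_+=U\vee0$, we obtain

$$\frac{R(\vartheta)}c\le R(\bar\theta_m)+\lambda(K^2+k^2)v_m+\frac{d\ln\lambda+\ln(|\mathcal G|/w_m)+V}{\lambda}+\frac{2K}{\sqrt n}\,U_+.\tag{5.2}$$

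By Markov's inequality, with probability at least $1-\varepsilon$ both $V$ and $U_+$ are at most $\ln(2/\varepsilon)$.

**Step 4: the constants.** Let $m$ attain the infimum in (3.2); if its range is empty, there is nothing to prove. This $m$ is not random. Put

$$\tau=\ln(dn),\qquad\lambda^*=\frac{(1-p/n)\sqrt{dn}\,\tau}K,\qquad T=\frac{K\tau}{1-p/n}\sqrt{\frac dn}=\lambda^*K^2v_m=\frac{d\tau^2}{\lambda^*}.$$

The condition on $n$, the inequality $\ln x\le\sqrt x$, and $d\le nK$ give $4e\le\lambda^*\le dn/K\le n^2$. We can therefore choose $\lambda\in\mathcal G$ with $\lambda\le\lambda^*<2\lambda$. Then

$$\lambda(K^2+k^2)v_m\le\Big(1+\frac{k^2}{K^2}\Big)T,\qquad\frac1\lambda\ln\frac{|\mathcal G|}{\varepsilon w_m}\le\frac{4K}{\sqrt{dn}\,\tau}\ln\frac{3\ln n}{\varepsilon w_m}.$$

The function $(\ln x)/x$ decreases on $[e,\infty)$. Also $\ln\lambda^*\le\tau$, $T/\tau\ge K/\sqrt n$ and $\tau\ge\ln n>2$. Hence

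$$\frac{d\ln\lambda+\ln2}\lambda\le2d\,\frac{\ln(2\lambda)}{2\lambda}\le\frac{2d\tau}{\lambda^*}=T-(\tau-2)\frac T\tau\le T+\frac{2K}{\sqrt n}\ln\frac e{\sqrt n}.$$

Replace $V$ and $U_+$ by $\ln(2/\varepsilon)$ in (5.2) and add these three bounds. The result is (3.2).

To treat both estimators simultaneously, note that they share the same $V$, and bound each of their variables $U_+$ by $\ln(4/\varepsilon)$. $\square$

### 5.3. Proof of Theorem 3.2

Jensen's inequality gives $\mathbb E\,V\le0$ and $\mathbb E\,U_+\le\ln(1+\mathbb E\,e^U)\le\ln2$. Take expectations in (5.2) and apply Step 4 with $\varepsilon=1$. The last term of (3.2) is then negative, since $2e<\sqrt{32}$. $\square$

### 5.4. Proof of Lemma 5.1

We use Hoeffding's lemma [8] in conditional form: if $|Z-W|\le b$ for some $\mathcal F$-measurable $W$, then

$$\mathbb E\big[e^{t(Z-\mathbb E[Z\mid\mathcal F])}\mid\mathcal F\big]\le e^{t^2b^2/2}\qquad\text{for all }t\in\mathbb R.$$

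Write $\frac{n-p}{1+L}\,r_n(\theta)=h(X_1,\dots,X_n)$. Each observation occurs at most once as a target and at most once at each lag, so (2.1) shows that $h$ is $1$-Lipschitz. Put

$$\mathcal F_i=\sigma(X_1,\dots,X_i),\qquad Z_i=\mathbb E[h(X_1,\dots,X_n)\mid\mathcal F_i],\qquad g_i(y)=\mathbb E\,h(y,X_{i+1},\dots,X_n).$$

For each fixed $y\in\mathcal X^i$, stationarity and the tower property give

$$\big|\mathbb E[h(y,X_{i+1},\dots,X_n)\mid\mathcal F_i]-g_i(y)\big|\le\theta_{\infty,n}(1)\quad\text{a.s.}$$

The same bound then holds when $y$ is a bounded $\mathcal F_i$-measurable variable with countably many values. By separability, such variables approximate $(X_1,\dots,X_i)$ uniformly. Since $h$ and $g_i$ are $1$-Lipschitz, the bound passes to $y=(X_1,\dots,X_i)$. Consequently

$$|Z_i-g_i(X_1,\dots,X_{i-1},0)|\le b:=\theta_{\infty,n}(1)+\|X\|_\infty .$$

Hoeffding's lemma gives $\mathbb E[e^{t(Z_i-Z_{i-1})}\mid\mathcal F_{i-1}]\le e^{t^2b^2/2}$. Conditioning successively yields $\mathbb E\,e^{t(Z_n-Z_0)}\le e^{nt^2b^2/2}$. Take $t=s(1+L)/(n-p)$. $\square$

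### 5.5. Proofs of the results in Section 4

*Proof of Proposition 4.1.* We use the constant predictors $0$ and $1$ in $\mathbb R$. For each of them, both $r_n$ and $R$ equal its value. Condition (3.1) holds with $d_m=1$ in all the models below.

(a) Take the single model $\{0,1\}$, with weight $1$ and the uniform prior. The criterion is not random, and

$$\frac\lambda n\le\hat R(m,\lambda)\le\frac{\ln(2|\mathcal G|)}\lambda+\frac{4\lambda}n .$$

Comparison with a grid point of order $\sqrt{n\ln\ln n}$ gives $\hat\lambda=O(\sqrt{n\ln\ln n})$. The risk equals $1$ with probability $1/(1+e^{\hat\lambda})$, which exceeds $\varepsilon_n=e^{-\hat\lambda}/2$. At this level the printed bound is $O(\sqrt{\ln\ln n/\ln n})$.

For (b) and (c), take the models $\{1\}$ and $\{0\}$ with weight $1/3$ each, and $N$ further copies of $\{0\}$ with weight $1/(3N)$ each. Let $\varepsilon_n=e^{-8}7^{-|\mathcal G|}$. Since $\ln(1/\varepsilon_n)=O(\ln n)$, both bounds are $O(\ln n/\sqrt n)$, whatever $N$ is.

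(b) Take $N=1$. At each $\lambda$, the model $\{1\}$ is drawn with probability $1/(1+2e)>1/7$. It is therefore drawn at every $\lambda$ with probability greater than $\varepsilon_n$, and the risk is then $1$.

(c) Here $w_m^\lambda\ge w_me^{-\lambda R(\bar\theta_m)}$. Consider the event that $\{1\}$ is drawn at $\lambda=8$ and one of the $N$ copies is drawn at every other $\lambda$. Its probability is at least $e^{-8}3^{-|\mathcal G|}>\varepsilon_n$. The criterion of a copy is at least $(\ln N)/n^2$, while that of $\{1\}$ does not depend on $N$. For $N$ large enough, the rule therefore chooses $\lambda=8$ on this event, and the risk is $1$. $\square$

*Proof of Proposition 4.2.* Let $e_0,\dots,e_{2n}$ be orthonormal, and let the $X_t$ be independent and uniform on $\{e_1,\dots,e_{2n}\}$.

Model 1 contains only the constant predictor $5e_0$. Its loss is always $\sqrt{26}$, so its criterion exceeds $5$ at every $\lambda$.

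Model 2 carries the uniform prior on the $A$-Lipschitz predictors

$$f_I(x)=A\,\Big(\max_{i\in I}|\langle x,e_i\rangle|\Big)\,e_0,\qquad I\subset\{1,\dots,2n\},\quad|I|=n .$$

They all have risk $(1+\sqrt{1+A^2})/2>A/2$. As $R$ is constant on each model, (3.1) holds with $d_m=1$.

There are at most $4^n$ sets $I$. At least one of them avoids all the indices seen in the sample, and its empirical risk is $1$. At the grid point $\lambda\in[n,2n)$, the criterion of model 2 is therefore at most

$$1+\frac{n\ln4+\ln(2|\mathcal G|)}{n}+\frac{2n^2}{(n-1)^2}\;\longrightarrow\;3+\ln4<5 .$$

For large $n$, model 2 is always selected. $\square$

*Remark.* We stated (3.1) as an inequality, as in [3]. In [2], $d_m$ is the smallest constant in (3.1) and is required to be at least $1$. To meet that convention, move mass $9/10$ of each prior above to an extra constant predictor of very large norm. The smallest constant then lies in $[1,\ln20]$, each criterion increases by at most $(\ln10)/\lambda$, and each probability of drawing a model changes by a factor of at most $10$. The counterexamples persist, with $70$ in place of $7$ in $\varepsilon_n$.

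## REFERENCES

[1] Alquier, P., Li, X., and Wintenberger, O. Prediction of time series by statistical learning: general losses and fast rates. *Dependence Modeling* 1 (2013), 65–93. Numbering as in arXiv:1211.1847.

[2] Alquier, P., and Wintenberger, O. Model selection and randomization for weakly dependent time series forecasting. Preprint hal-00362151v1 (2009).

[3] Alquier, P., and Wintenberger, O. Model selection for weakly dependent time series forecasting. *Bernoulli* 18, 3 (2012), 883–913.

[4] Banerjee, I., and Alquier, P. Self-normalized Bernstein inequalities for regenerative processes and applications to learning without independence. arXiv:2610.30119 (2026).

[5] Baraud, Y., Comte, F., and Viennet, G. Adaptive estimation in autoregression or β-mixing regression via model selection. *Ann. Statist.* 29, 3 (2001), 839–875.

[6] Blanchard, G., and Fleuret, F. Occam's hammer. In *Proceedings of COLT* (2007).

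[7] Catoni, O. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning.* IMS Lecture Notes–Monograph Series 56, 2007.

[8] Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58 (1963), 13–30.

[9] Maurer, A. Generalization of the Gibbs algorithm with high probability at low temperatures. arXiv:2502.11071 (2025).

[10] McAllester, D. A. Some PAC-Bayesian theorems. In *Proceedings of COLT* (1998), 230–234.

[11] Modha, D. S., and Masry, E. Memory-universal prediction of stationary random processes. *IEEE Trans. Inform. Theory* 44, 1 (1998), 117–133.

[12] Rio, E. Inégalités de Hoeffding pour les fonctions lipschitziennes de suites dépendantes. *C. R. Acad. Sci. Paris, Série I* 330 (2000), 905–908.

[13] Rivasplata, O., Kuzborskij, I., Szepesvári, C., and Shawe-Taylor, J. PAC-Bayes analysis beyond the usual bounds. In *Advances in Neural Information Processing Systems* 33 (2020).

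[14] Syring, N., and Martin, R. Gibbs posterior concentration rates under sub-exponential type losses. arXiv:2012.04505 (2020).
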